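# On setting a few variables in a constraint system

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige, Krauthgamer and Nissim gave an approximation scheme for cutting exactly $k=O(\log n)$ vertices from a weighted graph. We determine which constraint problems share this property. Fix a finite set $\Gamma$ of relations over a finite domain containing $0$. An instance consists of weighted constraints from $\Gamma$, in which variables may repeat, and prescribes how many variables receive each nonzero value, $k$ in total. The goal is to minimize the weight of the violated constraints.

If all relations of $\Gamma$ are weakly separable, we give a deterministic $(1+\epsilon)$-approximation in time $(2/\epsilon)^{O(k)}$ times a polynomial, and hence a PTAS for $k=O(\log n)$. For every other $\Gamma$, no fixed-parameter algorithm achieves a constant ratio, or any computable ratio $k^{o(1)}$, unless FPT = W[1].

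## 1 Introduction

Let $D=\{0,1,\dots,q\}$, and let $\Gamma$ be a finite set of relations over $D$, called a *language*. A *constraint* applies a relation of $\Gamma$ to a tuple of variables, not necessarily distinct, and has a nonnegative rational weight. An instance of $\mathrm{MinCSP}(\Gamma)$ consists of $n$ variables, a list of constraints, and numbers $k_1,\dots,k_q$ with sum $k$. An assignment is *feasible* if it gives each value $d\ne0$ to exactly $k_d$ variables. Its *cost* is the weight of the constraints that it violates, and opt is the least cost of a feasible assignment. An algorithm is *fixed-parameter* if its running time is a computable function of $k$ times a polynomial in the input length.

When $D=\{0,1\}$ and $\Gamma$ consists of equality, this is the minimum $(k,n-k)$ cut problem. Feige, Krauthgamer and Nissim [FKN03] showed that it has a randomized PTAS for $k=O(\log n)$, with no restriction on the degrees, the weights or the number of edges in the cut. Their algorithm contracts random edges, an operation that has no counterpart for a parity check or a clause. We ask which languages nevertheless admit such a scheme.

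The answer is a closure property. Two tuples, or two assignments, are *disjoint* if no coordinate is nonzero in both. In that case $a+b$ denotes their union. Following Marx [Mar05] and Bulatov and Marx [BM14], a relation $R$ is *weakly separable* if for all pairwise disjoint $c,a,b$,

$$c\in R \text{ and } c+a\in R\quad\Longrightarrow\quad (\,c+b\in R\iff c+a+b\in R\,). \tag{1}$$

Examples are equality of any arity, linear equations over a finite abelian group, positive clauses, graphs of permutations, and all unary relations. The Boolean relations $\neg(x\wedge y)$ and $x\to y$ are not weakly separable.

**Related work.** The minimum $(k,n-k)$ cut problem is W[1]-hard to solve exactly [DEF+03]. For general $k$ it has an $O(\log n)$ approximation [Räc08]. In unweighted graphs it can be solved in time single-exponential in the number of cut edges [AKW26, Kum26], a number that is not bounded in terms of $k$.

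Marx [Mar05] proved that for Boolean $\Gamma$, deciding whether $\mathrm{opt}=0$ is fixed-parameter tractable if all relations are weakly separable, and W[1]-hard otherwise. Bulatov and Marx [BM14] classified this decision problem over all finite domains, for languages closed under substitution of constants. Their hardness results rest partly on Biclique, which Lin [Lin18] later proved W[1]-hard.

Kar, Saha and Sahu [KSS26] recently gave a dichotomy for *maximizing* the satisfied constraints with $k$ ones, over the Boolean domain. An approximation for that objective says little about the violated weight, which may be a tiny part of the total. Bonnet, Egri, Lin and Marx [BELM16] classified Boolean minimization with no cardinality constraint and with the cost as the parameter.

**Our results.** We classify all finite languages over all finite domains.

**Theorem 1** *Suppose that all constraints use weakly separable relations of arity at most $r$. For every $0<\epsilon\le1$, a deterministic algorithm finds a feasible assignment of cost at most $(1+\epsilon)\,\mathrm{opt}$ in time $(2rq/\epsilon)^{O(k)}$ times a polynomial in the input length.*

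**Theorem 2** *Suppose that some relation of $\Gamma$ is not weakly separable, and let $\rho(k)=k^{o(1)}$ be computable. Unless FPT = W[1], no fixed-parameter algorithm approximates $\mathrm{MinCSP}(\Gamma)$ within ratio $\rho(k)$.*

Exhaustive search is fixed-parameter when $k>\log n$, so we obtain the following.

**Corollary 3** *If all relations of $\Gamma$ are weakly separable, then $\mathrm{MinCSP}(\Gamma)$ has a deterministic PTAS for $k=O(\log n)$. Otherwise, unless FPT = W[1], it has no polynomial time constant-factor approximation, even for $k\le\log n$.*

Theorem 1 derandomizes the PTAS of [FKN03]. It also gives a PTAS, for $k=O(\log n)$, for each of the following problems and for their mixtures:

- cutting $k$ vertices from a hypergraph of bounded rank;
- choosing $k$ vertices that leave the least edge weight uncovered;
- finding a vector with $k$ ones that violates the least weight of bounded-width parity checks.

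For Boolean languages Theorem 2 follows from [Mar05]. On larger domains it cannot be derived from the decision problem. Consider

$$R=\{(0,0),(1,0),(2,0),(0,2),(2,2)\},$$

which is not weakly separable. If at least $k$ variables never occur in the second position, placing all nonzero values on them costs nothing. Otherwise, we can guess which of these variables get the value $1$ in a solution of cost zero, and then place the 2's greedily. Thus deciding $\mathrm{opt}=0$ is fixed-parameter tractable, while approximating opt is not. Theorem 2 also needs no closure under constants.

**Techniques.** As in [FKN03], our algorithm forms clusters, prices each one separately, and combines them by dynamic programming. In place of contraction, a cluster grows towards the variables that carry most of the weight it violates. The two directions of (1) show that the prices neither underestimate any solution nor significantly overestimate the optimum.

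The hardness proof borrows multivalued morphisms, components, and bags of carefully chosen sizes from [BM10, BM14]. The additional tool is constraints of small weight that even the intended solution violates. They limit, up to the approximation ratio, how many nonzero values a set of variables can hold. With bags of widely separated sizes, this rough control becomes exact. We use it to simulate constants in Section 3, and to prove hardness with constants in Section 4. Section 5 discusses extensions.

## 2 The algorithm

Let $\delta=\epsilon/(2r)$ and $\lambda=\lceil r/\delta\rceil$. A constraint *touches* an assignment if one of its variables is nonzero in it.

The *growing stage* starts from an assignment $\sigma$ and a set $\mathcal C$ of constraints. The *load* of a variable is the weight of the constraints of $\mathcal C$ that contain it and are violated by $\sigma$. Sort the zero variables of $\sigma$ by nonincreasing load, breaking ties by index. A *step* chooses $j\ge1$, chooses $j$ of the first $\lambda j$ variables, and gives them nonzero values. The loads are then recomputed.

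Let $\mathrm{Grow}(\sigma,\mathcal C)$ be the set of assignments with at most $k$ nonzero values that are reachable in zero or more steps. There are at most $\binom{\lambda j}{j}q^j\le(e\lambda q)^j$ steps of size $j$, and at most $2^k$ sequences of step sizes. Hence the set has at most $(2e\lambda q)^k$ members.

> **Algorithm ASSEMBLE.**
>
> 1. For every *base* $\beta\in\mathrm{Grow}(0,\text{all constraints})$, let $\mathcal C_\beta$ be the set of constraints that $\beta$ satisfies, and do:
>    - 1.1. *Growing stage.* For every $\sigma$ obtained by adding one nonzero value to $\beta$, list $\mathrm{Grow}(\sigma,\mathcal C_\beta)$. For each member $\beta+\alpha$, call $\alpha$ a *cluster*. Its *price* is the weight of the constraints of $\mathcal C_\beta$ that $\beta+\alpha$ violates.
>    - 1.2. *Combining stage.* Find pairwise disjoint clusters $\alpha_1,\dots,\alpha_p$, with $p\ge0$ and least total price, such that $\beta+\sum_i\alpha_i$ is feasible, if they exist.
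> 2. Output the cheapest assignment found.

Figure 1: The approximation scheme

**Lemma 4** *ASSEMBLE runs within the time stated in Theorem 1.*

**Proof:** Only the combining stage needs an argument. We use color coding [AYZ95]. One can construct, in time $2^{O(k)}n^{O(1)}$, a family of $k$-colorings of the variables such that every set of at most $k$ variables is colored injectively by one of them [NSS95]. For each coloring, keep the clusters whose nonzero variables have distinct colors.

For each set of colors and each vector of value counts, compute the least price of a family of clusters that uses each of these colors exactly once and has these counts. There are at most $2^k\prod_d(k_d+1)\le4^k$ entries. Each is computed from smaller ones by trying every last cluster. $\square$

**Lemma 5** *Let $\sigma,\tau$ be disjoint, with at most $k$ nonzero values together. We can write $\tau=\tau'+\tau''$ so that $\sigma+\tau'\in\mathrm{Grow}(\sigma,\mathcal C)$ and, among the constraints of $\mathcal C$ violated by $\sigma+\tau'$, those touching $\tau''$ have at most a $\delta$ fraction of the weight.*

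**Proof:** Start with $\tau'=0$, and let $A$ be the set of nonzero variables of $\tau''$. The total load is at most $r$ times the violated weight. So if the conclusion fails, $A$ has more than a $1/\lambda$ fraction of the load in the sorted list.

It follows that for some $j\ge1$, at least $j$ of the first $\lambda j$ variables are in $A$. Otherwise the $j$th member of $A$ would come after the $j$th group of $\lambda$ variables, and its load would be at most the average in that group. Summing over $j$ would give a contradiction. One step therefore moves $j$ values from $\tau''$ to $\tau'$, and we repeat. $\square$

**Proof of Theorem 1:** By repeated use of (1), a constraint satisfied by $\beta$ and by each $\beta+\alpha_i$ is satisfied by $\beta+\sum_i\alpha_i$. So the cost of an assembled assignment is at most the cost of its base plus the prices of its clusters. It remains to find a choice for which this sum is at most $(1+\epsilon)\,\mathrm{opt}$.

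Let $\sigma^*$ be optimal. Apply Lemma 5 to $0$ and $\sigma^*$ to obtain a base $\beta$. While part of $\sigma^*$ is unused, add one unused value to $\beta$ and apply Lemma 5, with $\mathcal C_\beta$ and the rest of the unused part. This writes $\sigma^*=\beta+\alpha_1+\dots+\alpha_p$, where each $\alpha_i$ is a cluster.

Let $\mathcal V_0$ be the constraints violated by $\beta$, and let $\mathcal V_i$ be those of $\mathcal C_\beta$ violated by $\beta+\alpha_i$. We must bound the sum $T$ of the weights of $\mathcal V_0,\dots,\mathcal V_p$.

Consider a constraint that first appears in $\mathcal V_i$, and call it *leaky* if it touches some $\alpha_j$ with $j>i$. By Lemma 5 the leaky constraints weigh at most $\delta T$. Each lies in at most $r$ of the sets.

A constraint that is not leaky lies in $\mathcal V_i$ only, and $\sigma^*$ violates it. For $i=0$ this is clear. For $i\ge1$, it is satisfied by $\beta$ and by $\beta+\alpha_1+\dots+\alpha_{i-1}$, but not by $\beta+\alpha_i$. By (1) it is violated by $\beta+\alpha_1+\dots+\alpha_i$, which agrees with $\sigma^*$ on its variables.

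Thus $T\le\mathrm{opt}+r\delta T$, which gives $T\le(1+\epsilon)\,\mathrm{opt}$. $\square$

## 3 Simulating constants

We turn to Theorem 2. Fix a relation $R\in\Gamma$, of arity $r$, that is not weakly separable. We use no other relation. Prescribing $k_d=0$ removes $d$ from the domain, so we may assume that

(M) the restriction of $R$ to any proper subset of $D$ containing $0$ is weakly separable.

We reduce from two problems that are W[1]-hard with parameter $h\ge2$. *Multicolored Clique* [FHRV09] asks for an $h$-clique in a graph that is partitioned into $h$ independent sets, called its color classes. *Biclique* [Lin18] asks for a $K_{h,h}$ in a bipartite graph.

A *gap reduction* receives an instance $(G,h)$ of one of these problems and an integer $C\geq 1$. In time $f(h,C)|G|^{O(1)}$, with $f$ computable, it outputs an instance with $\mathrm{opt}\le1$ if the answer is yes, and $\mathrm{opt}>C$ otherwise. (If nothing is feasible, opt is infinite.) The parameter $k$ must be a computable function of $h$ and $C$ that is polynomially bounded in $C$ for each $h$.

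A gap reduction proves Theorem 2. Given $h$, search for a $C$ with $\rho(k)\le C$, which exists since $\rho(k)=k^{o(1)}$. The approximation algorithm then distinguishes the two cases.

An instance *with constants* may have elements of $D$ in place of variables in its constraints. Section 4 proves the following.

**Lemma 6** *There is a gap reduction to instances with constants.*

A *hard* constraint is one of weight greater than $C$. Our constructions use a large integer $N$, and $O(\cdot)$ hides factors that depend neither on $N$ nor on the size of the graph. In this section these factors are explicit polynomials in $k$ and $C$. In Section 4 they are explicit polynomials in $C$ for each $h$. The value of $N$ that we need is bounded in the same way.

We use the next observation twice. An *up-set* of a preorder is an upward closed set.

**Lemma 7** *Let $g$ be a permutation of a finite set that preserves a preorder $\sqsubseteq$. Let $s$ be weights under which distinct subsets have distinct sums. If $s(g^{-1}F)\le s(F)$ for every up-set $F$, then $g^{-1}F=F$ for every up-set, and $d\sqsubseteq g(d)\sqsubseteq d$ for every $d$.*

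**Proof:** The sets $g^{-j}F$ are up-sets, so their weights are nonincreasing in $j$. They are also periodic, hence constant, and so $g^{-1}F=F$. The up-set generated by $d$ gives $d\sqsubseteq g(d)$. Iterating around the cycle of $d$ gives $g(d)\sqsubseteq d$. $\square$

**Anchors.** For a set $W$ of values, let $t_W$ be the tuple $t$ with all values outside $W$ replaced by $0$. Let $c[A\leftarrow e]$ be $c$ with $e$ written in the positions $A$.

Suppose that $0\in W\subseteq D$. A value $e$ is *idle over* $W$ if $c[A\leftarrow e]\in R$ for every $c\in R\cap W^r$ and every set $A$ of zero positions of $c$. The set $W$ *reduces to* a proper subset $W'\ni0$ if every value of $W\setminus W'$ is idle over $W'$, and $t_{W'}\in R$ for all $t\in R\cap W^r$. If there is no such $W'$, then $W$ is *irreducible*.

To *anchor* $W$ in an instance with parameter $k\ge1$, add for each $d\in W$ a *bag* $P_d$ of $s_d$ new variables, where

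$$s_0=N^{q+2},\qquad s_d=N^{q+1}+N^d\quad(d\ne0).$$

Increase $k_d$ by $s_d$ for each nonzero $d\in W$. The intended value on $P_d$ is $d$. To *spread* a constraint with constants from $W$, replace each occurrence of a constant $d$ by a variable of $P_d$ in all possible ways, and divide the weight evenly. The anchor has two kinds of constraints.

- For each $c\in R\cap W^r$, spread $R(c)$ and make all the resulting constraints hard.
- For each variable $v$ that is original or in $P_0$, each $c\in R\cap W^r$, and each set $A$ of zero positions of $c$, spread the *test* $R(c[A\leftarrow v])$ with weight $w_0=1/(k2^r|R|)$.

In a feasible assignment with the intended values on the bags, these constraints cost at most $1$. Put $\eta=1/(2\cdot(2q)!)$.

**Lemma 8** *Let $W$ be irreducible and anchored, with $N$ large, and let $\sigma$ be feasible of cost at most $C$. There is a permutation $g$ of $W$ that fixes $0$ and maps $R\cap W^r$ onto itself, such that at least an $\eta$ fraction of each $P_d$ has the value $g(d)$.*

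**Proof:** At least half of $P_0$ is zero, so we set $g(0)=0$. Let $M=N^{q+1}+N^q+k$. For nonzero $d,e\in W$, let $T_{de}$ be the number of variables of $P_d$ with value $e$, divided by $M$. All row and column sums of $T$ are at most $1$. Let $\Delta_1$ and $\Delta_2$ be the diagonal matrices of the row and column deficits. Then

$$\begin{pmatrix}T&\Delta_1\\ \Delta_2&T^{\top}\end{pmatrix}$$

is doubly stochastic. By Birkhoff's theorem, some permutation meets only entries that are at least $2\eta$. Let $g(d)=e$ if it uses $T_{de}$ in the upper left block, and $g(d)=0$ if it uses the deficit of row $d$.

The sizes $s_d$ with $d\neq 0$ are $(1-O(1/N))M$, and at most $k$ variables have values outside $W$. Therefore:

- an $\eta$ fraction of $P_d$ has the value $g(d)$;
- no nonzero value has two preimages under $g$;
- each $e\in W$ outside the image of $g$ occurs on at least $\eta M$ tested variables.

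By the hard constraints, $g$ maps $R\cap W^r$ into itself. If $e\in W$ is outside the image, then $g(c)[A\leftarrow e]\in R$ for every test $(c,A)$. Otherwise the tests would cost at least $\eta M\cdot\eta^rw_0>C$.

Let $W'$ be the set of periodic points of $g$. The map $g$ permutes $R\cap W'^r$ and preserves the zero positions of these tuples. Hence the values outside the image are idle over $W'$, and if $e\in W$ is idle over $W'$ then so is $g(e)$.

Each nonperiodic value lies on a path of $g$ that starts outside the image and ends at $0$. So all of $W\setminus W'$ is idle over $W'$, and some power of $g$ is the map $t\mapsto t_{W'}$. Since $W$ is irreducible, $W'=W$. $\square$

**Lemma 9** *Let $D$ be irreducible, and let $I$ be an instance with constants. Obtain $I'$ by anchoring $D$, with $N$ large, and spreading the constraints of $I$. If $\mathrm{opt}(I)\le1$ then $\mathrm{opt}(I')\le2$. If $\mathrm{opt}(I')\le C$ then $\mathrm{opt}(I)\le C/\eta^r$.*

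**Proof:** The first claim is immediate. For the second, take $\sigma$ of cost at most $C$, and take $g$ from Lemma 8. Write $d\sqsubseteq e$ if changing one entry $d$ to $e$ never takes a tuple out of $R$. This preorder is preserved by $g$.

Every value $e$ on $P_d$ satisfies $g(d)\sqsubseteq e$. Indeed, let $t\in R$ have $g(d)$ in position $p$. Among the hard constraints for $g^{-1}(t)$, one reads $e$ in position $p$ and agrees with $t$ elsewhere.

For an up-set $F$, let $m(F)$ be the number of original variables with values in $F$. Let $m^*(F)$ be the number that $I$ prescribes, counting $n-k$ zeros. In total, $s(F)+m^*(F)$ variables have values in $F$, and at least $s(g^{-1}F)$ of them are in bags. So

$$m(F)\le m^*(F)+s(F)-s(g^{-1}F). \tag{2}$$

We also have $m(F)\ge m^*(F)-O(1)$. If $0\notin F$, this holds because $m^*(F)\le k$. If $0\in F$, a value outside $F$ is not idle over $D$. Each original variable holding it pays at least $\eta^rw_0$ in tests, so there are only $O(1)$ such variables.

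All sizes $s_d$ are multiples of $N$, so (2) gives $s(g^{-1}F)\le s(F)$. By Lemma 7, $g(d)\sqsubseteq d$ for all $d$, and (2) becomes $m(F)\le m^*(F)$.

This is Hall's condition for matching the original variables $v$ to the prescribed values, using only values $e\sqsupseteq\sigma(v)$. The matching is a feasible assignment $\tau$ of $I$. A constraint violated by $\tau$ is also violated by $\sigma$ when each constant $d$ is read as $g(d)$. Hence $\sigma$ pays at least an $\eta^r$ fraction of its weight. $\square$

For irreducible $D$, Lemmas 6 and 9 give a gap reduction after rescaling. The next lemma covers the other case, where no finite ratio is possible.

**Lemma 10** *If $D$ is not irreducible, then deciding $\mathrm{opt}=0$ is W[1]-hard.*

**Proof:** A *clash over* $W$ is a tuple outside $R$ that is obtained from a tuple of $R\cap W^r$ by replacing zeros with values idle over $W$.

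Let $D$ reduce to $W'$. If there were no clash over $W'$, we would have $t\in R\iff t_{W'}\in R$, and $R$ would be weakly separable by (M). So we can choose a minimal $W\subseteq W'$ with a clash $t$. This $W$ is irreducible, because $t$ would also be a clash over any set to which $W$ reduces.

Let $Y=D\setminus W=\{y_1,\dots,y_m\}$. Every clash over $W$ contains all values of $Y$. Otherwise it lies in a proper subdomain, where each idle value can be added alone, and hence all can be added together by (M). It follows that all of $Y$ is idle over $W$ and that $t_W\in R$. Since $t\notin R$, we get $m\ge2$.

Given a Biclique instance, take a variable for each vertex and $m-2$ *apex* variables. Prescribe $h$ copies of each of $y_1,y_2$, one copy of every other $y_i$, and no other nonzero values. Then anchor $W$. A variable is *open* unless it belongs to a bag $P_d$ whose value $d$ is not idle over $W$. A *permitted set* consists of two adjacent vertices and all the apexes.

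For every $c\in R\cap W^r$, fill its zero positions with open variables, in every way in which these variables include no permitted set. Spread each resulting constraint with positive weight.

Given a biclique, put $y_1$ and $y_2$ on its two sides, the other $y_i$ on the apexes, and the intended values on the bags. All open variables have idle values, and no constraint sees all of $Y$. The cost is therefore zero.

Conversely, take a solution of cost zero and $g$ from Lemma 8. The constraints that use one open variable and one zero variable of $P_0$ show that every open variable has an idle value. The values that are not idle are exactly as numerous as the variables that are not open, so they fill them. Hence all values of $Y$ lie on open variables.

Pick one variable of each value $y_i$. These $m$ variables form a permitted set, since otherwise a constraint made from $c=g^{-1}(t_W)$ would read $t$. So every apex belongs to every such choice. As $h\ge2$, the apexes hold $y_3,\dots,y_m$, and the variables with values $y_1$ and $y_2$ form a $K_{h,h}$. $\square$

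## 4 Hardness with constants

This section proves Lemma 6. Let $\mathcal L$ be the finite set of relations that contain the zero tuple and are defined by one $R$-constraint, with constants and repeated variables allowed. If $c\in S\in\mathcal L$, then *fixing* $c$, that is, making its nonzero entries constants, gives another relation of $\mathcal L$. A tuple is *over* $Q$ if its nonzero values lie in $Q$.

A *failure* consists of $S\in\mathcal L$ and disjoint tuples $a,b$, such that $a\in S$ and exactly one of $b$ and $a+b$ is in $S$. It is a *conflict* if $b\in S$, and an *implication* if $a+b\in S$. Failures exist because $R$ violates (1). Let $X$ be a minimal set of nonzero values with a failure over $X$. We always prescribe $k_d=0$ for nonzero $d\notin X$.

**Budgets.** A value is *free* if it belongs to every unary relation of $\mathcal L$. To give a set of variables *budget* $B$, apply every unary relation of $\mathcal L$ to each of them with weight $1/(BJ|\mathcal L|)$. Here $J$ is the number of budgets in the instance, which will depend only on $R$ and $h$.

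If every set has no more nonzero values than its budget, these constraints cost at most $1$. If they cost at most $C$, then a set with budget $B$ holds $O(B)$ values that are not free. All other constraints in this section are hard.

**Morphisms.** Let $Q\subseteq X$. A *$Q$-morphism* $\phi$ assigns to each $d\in Q$ a nonempty set $\phi(d)\subseteq Q\cup\{0\}$, and has $\phi(0)=\{0\}$. It must satisfy $\prod_p\phi(t_p)\subseteq S$ whenever $t\in S\in\mathcal L$ is over $Q$. Morphisms are closed under composition and under shrinking the sets $\phi(d)$.

A value $d$ is *loose* in $Q$ if $\{0,d\}\subseteq\phi(d)$ for some $Q$-morphism $\phi$. A free value $d\in Q$ is loose: adding entries one at a time shows that every relation of $\mathcal L$ contains all tuples over $\{d\}$.

A nonempty $K\subseteq Q$ is a *component* if $t\mapsto t_K$ is a $Q$-morphism. Nonempty intersections of components are components, so $Q$ has a finest partition into components. We call its parts the *blocks* of $Q$.

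**Lemma 11** *A union of disjoint components is a component. If components $K_1,\dots,K_\ell$ partition $Q$ and $\psi_1,\dots,\psi_\ell$ are $Q$-morphisms, then the map that equals $\psi_j$ on each $K_j$ is a $Q$-morphism.*

**Proof:** Let $t\in S$. For disjoint components $K,K'$, fix $t_K\in S$ and restrict the rest of $t$ to $K'$. This gives $t_K+t_{K'}\in S$.

For the second claim, use induction on the number of parts that $t$ meets, for all $S$ at once. The case of at most one part is clear. Otherwise write $t=t'+t''$, where $t',t''\in S$ each meet fewer parts, and let $u',u''$ be any images of them. By induction $u'\in S$. Fixing $t''$ and using induction gives $u'+t''\in S$. Fixing $u'$ and using it again gives $u'+u''\in S$. $\square$

**Selectors.** Suppose that $Q$ has no loose value. For $d,e\in Q$, write $d\to e$ if $e\in\phi(d)$ for some $Q$-morphism. List the equivalence classes of this preorder as $Z_1,Z_2,\dots$, so that no arrow leads to an earlier class. We call them *layers*. Note that

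$$\text{if } d,e \text{ are in the same layer, then no morphism has } \{0,e\}\subseteq\phi(d), \tag{3}$$

since composing with $e\to d$ would make $d$ loose.

A *selector* has levels $i=1,\dots,m$, where $m$ depends only on $h$. Each level has a set of options, and each option has a *gadget*. A gadget of level $i$ has, for each $d\in Q$, a bag of $s_{i,d}$ variables, called an $(i,d)$-bag. Its *standard* assignment puts $d$ on this bag.

On the variables of each gadget and the constant $0$, impose every constraint from $\mathcal L$ that the standard assignment satisfies. Thus, in a solution over $Q$, the sets of values on the bags of one gadget form a $Q$-morphism. Give the union of the $(i,d)$-bags budget $s_{i,d}$, and prescribe $k_d=\sum_is_{i,d}$. In the intended solutions one gadget of each level is standard and the others are zero.

To define the sizes, go through the pairs $(Z_j,i)$ in lexicographic order and hand out the exponents $2,4,6,\dots$. Each pair receives first an exponent $\kappa(i,d)$ for every $d\in Z_j$, and then one more exponent $\theta(i,j)$. Set

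$$s_{i,d}=N^{\theta(i,j)}+N^{\kappa(i,d)}.$$

Let $\mu_j$ be the smallest power of $N$ used for $Z_j$.

For $d,e\in Q$, now write $d\sqsubseteq e$ if changing one entry $d$ to $e$ never takes a tuple over $Q$ out of a relation of $\mathcal L$.

**Lemma 12** *Let $Q$ have no loose value, and let $N$ be large. Consider an assignment over $Q$ to the selector that satisfies its hard constraints. Suppose that the $(i,d)$-bags hold $O(s_{i,d})$ nonzero values for all $i,d$, and that each $d\in Z_j$ occurs between $k_d-O(\mu_j/N)$ and $k_d+O(1)$ times. Then:*

(a) *For each $i,d$, exactly one $(i,d)$-bag has no zero. We call it chosen.*

(b) *The chosen $(i,d)$-bag contains a value $e\sqsubseteq d$.*

(c) *Within a level, the chosen bags for the values of one block belong to one gadget.*

**Proof:** We treat the layers from last to first. When we reach $Z_j$, we know by induction that values of later layers occur only $O(1)$ times in the bags of $Z_1,\dots,Z_j$.

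Bags of later layers hold no value of $Z_j$, and bags of earlier layers hold $O(\mu_j/N)$ nonzero values. By (3), a bag of layer $Z_j$ that contains a value of $Z_j$ has no zero. All but $O(1)$ of its entries therefore lie in $Z_j$. Let $n_{i,d}=O(1)$ be the number of such $(i,d)$-bags. Counting the values of $Z_j$ gives

$$\sum_i\sum_{d\in Z_j}(n_{i,d}-1)\,s_{i,d}=O(\mu_j/N).$$

The left side is divisible by $\mu_j$, so it is zero. It is also a polynomial in $N$ with integer coefficients of size $O(1)$, so every coefficient vanishes. The coefficient of $N^{\kappa(i,d)}$ gives $n_{i,d}=1$.

These bags hold all but $O(1)$ of the values of $Z_j$, which continues the induction. In the end only $O(1)$ nonzero values lie in other bags, and (a) follows.

Next we treat the levels from last to first. Along with (b) and (c), we prove that every entry $e$ of the chosen $(i,d)$-bag satisfies $d\sqsubseteq e$.

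Fix a level $i$ and a layer $Z$. Let $\nu$ be the smallest power of $N$ used for $(Z,i)$, and write $s_i(F)=\sum_{d\in F}s_{i,d}$. Let $F$ be an up-set of $(Z,\sqsubseteq)$. By induction, each later level $i'$ holds at least $s_{i'}(F)-O(1)$ values of $F$. The sizes for $Z$ in earlier levels are $O(\nu/N)$. Hence

$$\text{level } i \text{ holds at most } s_i(F)+O(\nu/N) \text{ values of } F. \tag{4}$$

Form a bipartite graph on two copies of $Z$, joining $d$ to $e$ if the chosen $(i,d)$-bag has an entry $\sqsubseteq e$. The neighborhood $F$ of a set $A$ is an up-set that contains every value of $Z$ in the chosen bags of $A$. By (4), $s_i(A)\le s_i(F)+O(\nu/N)$. These sizes all have the same leading term, so $|A|\le|F|$.

Apply Hall's theorem in every layer. We get a permutation $g$ of $Q$, preserving the layers, such that each chosen $(i,d)$-bag has an entry $\sqsubseteq g(d)$.

Partition $Q$ into sets $K_1,\dots,K_\ell$ according to the gadget that contains the chosen $(i,d)$-bag. For $d\in K_j$, let $\psi_j(d)$ consist of $g(d)$ and the values in that bag. For $d\notin K_j$, let $\psi_j(d)=\{0\}$. Then $\psi_j$ is a morphism. It is obtained from the morphism of its gadget by allowing increases in $\sqsubseteq$ and then shrinking, since unchosen bags contain zeros. In particular, the map $g_j$ that equals $g$ on $K_j$ and $0$ elsewhere is a morphism.

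Let $L$ be the order of $g$. The *itinerary* of $d$ is the sequence of sets $K_j$ visited by $d,g(d),\dots,g^{L-1}(d)$. Composing the maps $g_j$ along an itinerary fixes the values with that itinerary and sends all others to $0$. So the itineraries partition $Q$ into components, and each $K_j$ is a union of blocks. This proves (c).

By Lemma 11 the $\psi_j$ combine into one morphism $\psi$ with $g(d)\in\psi(d)$. Hence $g$ and $g^{-1}=g^{L-1}$ are morphisms, and $g$ preserves $\sqsubseteq$. The morphism $\psi\circ g^{-1}$ contains the identity, so every entry of the chosen $(i,d)$-bag is $\sqsupseteq g(d)$.

Level $i$ therefore holds at least $s_i(g^{-1}F)-O(1)$ values of each up-set $F$ of $Z$. By (4) and divisibility by $\nu$, we get $s_i(g^{-1}F)\le s_i(F)$. Lemma 7 gives $d\sqsubseteq g(d)\sqsubseteq d$. This proves (b) and completes the induction. $\square$

To *place* a tuple $b$ on a gadget means to fill each position where $b$ equals $d\ne0$ with a variable from the bag of $d$, in all possible ways. Positions that are not otherwise filled get the constant $0$. We use (b) in the following form: if a relation of $\mathcal L$ holds for all placements of a tuple on chosen bags, then it contains that tuple.

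**Proof of Lemma 6:** Let $H=\binom h2$. Except in Case 4(i), we reduce from Multicolored Clique. In each case a yes-instance has an intended solution that satisfies the hard constraints and respects the budgets. We show that a feasible assignment of cost at most $C$ yields a clique or a biclique. Each case assumes that the earlier ones do not apply.

*Case 1: $X=\{y\}$.* This is the Boolean situation of [Mar05]. After identifying variables, a failure defines either "not both" or an implication between two variables. With the former, constrain all nonadjacent pairs of vertices and set $k_y=h$.

With the latter, give each vertex $H+1$ variables that imply one another, and give each edge a variable that implies those of its endpoints. Set $k_y=h(H+1)+H$. A solution uses $p\le h$ vertices and at most $\binom p2$ edges, so it is an $h$-clique.

*Case 2: there is an implication over $X$ whose tuple $b$ has only one nonzero value $y$.* Identify the positions of $b$. This gives a relation $S(x,v)\in\mathcal L$ with $(a,0),(a,y)\in S$ and $(0,y)\notin S$. In particular $y$ is not free. Among the tuples $a$ over $X$ with this property, choose one with the least number $\ell$ of entries outside $\{0,y\}$. By the minimality of $X$, we have $\ell\ge1$.

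Give each vertex $u$ a tuple $x_u$ of variables, and each edge $N$ variables. Impose $S(x_u,0)$, and impose $S(x_u,v)$ for each variable $v$ of an edge at $u$. Give the set of all vertex variables budget $rh$. The intended solution puts $a$ on the vertices of a clique and $y$ on its edges, and we prescribe its counts.

Only $O(1)$ copies of $y$ lie on vertex variables, so at least $H$ edges carry a $y$. Each of their endpoints holds at least $\ell$ values outside $\{0,y\}$. There are only $h\ell$ such values, so these edges form an $h$-clique.

*Case 3: $X$ has no loose value.* Suppose first that $X$ has several blocks. There is no failure over a single block. So there are $S$ and $t\notin S$ with $t_K\in S$ for all blocks $K$, since otherwise membership would be decided block by block and $X$ would have no failure. Take a minimal family of these $t_K$ whose sum is outside $S$, and fix the sum of all but two. This gives a conflict in which each of $a,b$ is over one block.

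Thus either there is such a conflict, or $X$ is a single block and there is an implication. In both situations we use a selector for $X$. Lemma 12 applies, since no value of $X$ is free.

For a conflict, take a level for each color class, with its vertices as options. For every ordered pair $u,u'$ of distinct nonadjacent vertices, impose $S$ with $a$ placed on $u$ and $b$ placed on $u'$. Let $u_i$ and $u_i'$ be the options chosen in level $i$ for the blocks of $a$ and $b$. Since $a+b\notin S$, any $u_i$ and $u_j'$ are equal or adjacent. So $u_i=u_i'$, and these vertices form a clique.

For an implication, also take a level for each pair of color classes, with the edges between them as options. For each edge and each of its endpoints, impose $S$ with $b$ placed on the edge and $a$ placed on the endpoint. Every bag of an unchosen vertex contains a zero, and $b\notin S$. So the endpoints of the chosen edges are chosen, and they form a clique.

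*Case 4: some $y$ is loose in $X$.* Let $U=X\setminus\{y\}$, and let $y^{(p)}$ be the tuple with $y$ in position $p$ and zeros elsewhere. We first establish four facts.

(F1) *If $t\in S\in\mathcal L$ is over $X$ and $t_p=y$, then $y^{(p)}\in S$.* A morphism showing that $y$ is loose maps $t$ to two tuples $a$ and $a+y^{(p)}$ of $S$. If $y^{(p)}\notin S$, we are in Case 2.

Call a failure *simple* if $a=y^{(p)}$ and $b$ is over $U$.

(F2) *There is a simple failure. If there is no simple implication, then $t\in S$ implies $t_U\in S$ for all $t$ over $X$.* Let $t$ be a tuple with $y^{(p)}\in S$ for each of its $y$-positions $p$. Every sum of these $y^{(p)}$ is in $S$, as there is no failure over $\{y\}$. Add them to $t_U$ one at a time. If membership in $S$ changes at some step, fix the copies of $y$ added earlier. This gives a simple failure, which is an implication when the tuple enters $S$.

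With (F1), this proves the second statement. If there were no simple failure, then $t\in S$ would be equivalent to $t_U\in S$ together with $y^{(p)}\in S$ for all $y$-positions of $t$. Since $U$ has no failure, neither would $X$.

(F3) *$U$ is a single block.* Take a simple failure, and let $S_0,S_y\in\mathcal L$ be obtained from $S$ by putting the constant $0$ or $y$ in position $p$. Exactly one of them contains $b$. Add up the tuples $b_K$, over the blocks $K$ of $U$, one at a time. By Lemma 11 all partial sums lie in that relation. Take the first partial sum outside the other relation, and fix the preceding sum, which lies in both. This gives a failure over $K\cup\{y\}$ for one block $K$, so $K=U$.

(F4) *If $|U|\ge2$, then no value is loose in $U$.* Suppose that $z$ is. There is no failure over $U$, so the argument of (F1) shows that each $z$-entry of a tuple $t\in S$ over $U$ is by itself in $S$. Then $t_{\{z\}}$ and $t_{U\setminus\{z\}}$ are both in $S$, contradicting (F3).

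There are now three subcases.

*(i) $U=\{z\}$.* The simple failure is a conflict, since Case 2 does not apply. It gives a binary $S\in\mathcal L$ with $(z,0),(0,y)\in S$ and $(z,y)\notin S$. Neither value is free. We reduce from Biclique, intending $z$ for the left side and $y$ for the right side.

If $(y,0)\notin S$, give each left vertex $N$ variables and each right vertex one. Impose $S(x,0)$ on each left variable $x$, and $S(x,v)$ whenever a left $x$ and a right $v$ belong to nonadjacent vertices. Set $k_z=hN$ and $k_y=h$, and give the right side budget $h$. All copies of $y$ are on the right, and all but $O(1)$ copies of $z$ are on the left. This yields a $K_{h,h}$. The case $(0,z)\notin S$ is symmetric.

Otherwise $S$ contains $(y,0)$ and $(0,z)$, and hence also $(y,y)$ and $(z,z)$. Take one variable per vertex, impose $S$ on all ordered pairs of distinct nonadjacent vertices, and set $k_y=k_z=h$. The solutions are exactly the bicliques.

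*(ii) $|U|\ge2$ and there is a simple implication.* Take a selector for $U$ with a level for each pair of color classes and with edges as options. Add one variable per vertex, give the set of these variables budget $h$, and set $k_y=h$. For each edge and each endpoint $v$, impose $S$ with $b$ placed on the edge and $v$ in position $p$. The intended solution selects the edges of a clique and puts $y$ on its vertices.

Given a solution, replace each of the at most $h$ copies of $y$ in the selector by an entry of the same bag other than $y$. The variables of a bag are interchangeable, so the gadget constraints still hold. No value of $U$ is free, so the counts in the selector are $k_d\pm O(1)$. Hence Lemma 12 applies.

The chosen bags had no zeros before the replacement either. They account for $k-h$ nonzero values, so at most $h$ vertex variables are nonzero. The entries supplied by (b) were also present before the replacement. Since $b\notin S_0$, both endpoints of each of the $H$ chosen edges are nonzero. These edges form a clique.

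*(iii) $|U|\ge2$ and there is no simple implication.* Fix a simple conflict. Take a selector for $U$ with a level for each color class and with vertices as options. Give each edge $M$ variables, where $M$ is specified below, and impose on them every unary relation of $\mathcal L$ that contains $y$. Set $k_y=HM$, and give the set of all edge variables budget $HM$.

Whenever an edge has an endpoint other than $u$ in the color class of $u$, impose $S$ with $b$ placed on $u$ and with each variable of the edge in position $p$. The intended solution selects the vertices of a clique and puts $y$ on its edges.

Let $A$ be the set of $d\in U$ such that $y^{(p')}\in S'$ whenever a tuple of some $S'\in\mathcal L$ is over $U$ and has $d$ in position $p'$. By (F1) and the gadget constraints, only bags of values in $A$ can hold $y$. Let $B$ be the set of values of $U$ that the hard unary constraints allow on edge variables.

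For $d\in A$ and $e\in B$, the map that sends $d$ to $\{0,e\}$ and all other values to $\{0\}$ is a $U$-morphism. Indeed, $e$ is allowed by itself in each $d$-position, and there is no failure over $U$. So $d\to e$, and by (3) the layer of $d$ strictly precedes that of $e$.

We can therefore choose $M$ to be an odd power of $N$ such that $s_{i,d}=O(M/N)$ for all $d\in A$, and $M\le\mu_j/N$ for every layer $Z_j$ that meets $B$.

The value $y$ is not free, since fixing $b$ forbids it in position $p$. So the selector holds $O(M/N)$ copies of $y$, and at least $H$ edges carry a $y$. Replace the copies of $y$ in the selector by $0$. By (F2) its hard constraints still hold. Among the values of $U$, only those in $B$ can lie outside the selector, and only $O(M)$ of them do. Thus Lemma 12 applies.

Since $b\notin S_y$, both endpoints of every edge that carries a $y$ are chosen. The $h$ chosen vertices therefore span $H$ edges. $\square$

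Lemmas 6, 9 and 10 together prove Theorem 2.

## 5 Extensions

**Lists and hard constraints.** Unary relations are weakly separable, and the running time in Theorem 1 depends on the weights only through their bit length. So we may give each variable a list of allowed values, and make any of the constraints mandatory by giving them large weights. This includes the $s$–$t$ variant of [FKN03].

**Variable weights.** Suppose that giving a nonzero value $d$ to a variable $v$ has a polynomially bounded integer weight, and that the total weight is prescribed along with the numbers $k_d$. One more coordinate in the table of Lemma 4 extends Theorem 1 to this problem. The analysis is unchanged, because it decomposes an arbitrary assignment with $k$ nonzero values.

The algorithm also applies when only $k$ is prescribed, rather than each $k_d$. For $|D|>2$ our hardness proof does not cover that variant.

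**Cost functions.** Let $\Gamma$ be a finite set of functions $D^r\to\mathbb Q_{\ge0}$, and minimize a nonnegatively weighted sum of them over the feasible assignments. Each function is within constant factors of the cost of violating its zero set. Hence, assuming FPT $\ne$ W[1], a fixed-parameter constant-factor approximation exists exactly when all the zero sets are weakly separable. We leave open which of these languages have an approximation scheme.
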